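\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\sfw}{\texttt{1-SFW}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tF}{\tilde F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Sample Stochastic Frank-Wolfe Is Universally Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic optimization method is normally fitted to its problem: the norm is chosen to suit the constraints and the noise, and the step size to suit the curvature. On convex problems, the one-sample stochastic Frank-Wolfe method (\sfw{}) of Zhang et al.\ offers neither choice, and its known guarantee is the worst-case rate $O(T^{-1/2})$. We show that neither choice is needed. Fix any compact convex set, any smooth convex objective and any sub-Gaussian bound on the noise of the gradient estimator. With step size $2/(t+1)$, \sfw{} attains the minimax risk of a competitor who knows all three and lacks only a linear term of the objective. It loses a universal constant factor and the usual deterministic $O(1/T)$ Frank-Wolfe error, which never worsens the rate. This holds for the last iterate, in every dimension, in expectation and at every high confidence level. The proof rests on a localized oracle inequality, which also covers noise of bounded variance and the non-oblivious setting. In particular, for strongly convex objectives over arbitrary sets, \sfw{} needs only $O(1/\epsilon)$ samples and linear minimizations, without batches, restarts or problem constants.
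\end{abstract}

\section{Introduction}

Frank-Wolfe (FW) methods minimize a smooth function over a convex set by solving one linear problem per step \cite{fw,jaggi}. Zhang, Shen, Mokhtari, Hassani and Karbasi \cite{zhang} proved that one stochastic sample per step is enough to reach error $O(T^{-1/2})$ after $T$ steps on convex problems. In this setting their method, \sfw{}, is unusually rigid. Its step sizes are fixed in advance, it uses no problem constant, and it commutes with affine changes of coordinates.

The rate $T^{-1/2}$ is optimal in the worst case, but many problems are easier. Curvature of the objective, corners of the constraint set and anisotropy of the noise all allow smaller errors. Methods that exploit them use tuned step sizes, restarts, or a suitable mirror map. \sfw{} has none of these, which raises the following question.
\begin{quote}
\textit{How much does \sfw{} lose against the best method designed for the objective, the constraint set and the noise at hand?}
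\end{quote}
We show that, with the classical step size $2/(t+1)$, it loses a universal constant factor and the deterministic FW error.

More precisely, we consider the non-oblivious problem
\begin{equation}\label{eq:problem}
\min_{x\in\K}F(x),\qquad F(x)=\E_{z\sim p(z;x)}[\tF(x;z)],
\end{equation}
where $\K\subset\R^d$ is compact and convex and $F$ is smooth and convex. The functions $\tF(\cdot;z)$ need not be convex. The problem is \emph{oblivious} if $p$ does not depend on $x$. We call $F_\theta=F+\ip{\theta}{\cdot}$ a \emph{tilt} of $F$. For a positive semidefinite matrix $\Sigma$ and a standard Gaussian vector $N$, define
\begin{equation}\label{eq:W}
\psi_\theta(\tau)=\min_{\K}F_\theta-\E\min_{\K}F_{\theta+\sqrt\tau\,\Sigma^{1/2}N},
\qquad W(\tau)=\sup_{\theta\in\R^d}\psi_\theta(\tau).
\end{equation}
Take the class of all problems whose objective is a tilt of $F$ and whose noise is $\Sigma$-sub-Gaussian in the sense of Assumption~\ref{as:sg}. Our main result is that, over this class,
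\[
\tfrac14W(1/T)\ \le\ \text{minimax risk}\ \le\ \text{worst-case risk of \sfw{}}\ \le\ C\,W(1/T)+\frac{4C_F}{T}.
\]
Here $C$ is universal and $C_F$ is the curvature constant. The lower bound holds for methods that know $F$, $\K$ and $\Sigma$ and have unlimited computation. The function $W(1/T)$ never decays faster than $1/T$ unless it vanishes, so the last term does not affect the rate. We also determine the minimax error at confidence $1-\delta$, and show that the same algorithm attains it for every $\delta\le1/80$. This is what we mean by \emph{universally optimal}. Table~\ref{tab} compares the simplest special case with earlier work.

\begin{table}[t]
\centering
\caption{Stochastic projection-free methods for \textbf{strongly convex} objectives over a general set. Only the dependence on the accuracy $\epsilon$ is shown. All rows but the first assume smoothness of the samples, at least in mean square.}\label{tab}
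\medskip
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Ref.}&\textbf{batch}&\textbf{samples}&\textbf{linear min.}&\textbf{tuning}\\\hline
\cite{lanzhou}&$O(1/\epsilon)$&$O(1/\epsilon)$&$O(1/\epsilon)$&needed\\\hline
\cite{zhang}&$1$&$O(1/\epsilon^2)$&$O(1/\epsilon^2)$&none\\\hline
\cite{pmvr}&$1$&$O(1/\epsilon)$&$O(1/\epsilon^2)$&needed\\\hline
\cite{pmvr}&$O(1/\epsilon)$&$O(1/\epsilon)$&$O(1/\epsilon)$&needed\\\hline
This paper&$1$&$O(1/\epsilon)$&$O(1/\epsilon)$&none\\\hline
\end{tabular}
\end{table}

The main idea is the following. If $e_t$ is the gradient error and $v_t$ is the output of the linear minimization, then step $t$ incurs the error $\ip{e_t}{x^*-v_t}$. The point $v_t$ usually stays far from the minimizer $x^*$, so bounding these terms one at a time gives only $T^{-1/2}$. However, $e_t$ changes slowly, and the weighted average of $v_1,\dots,v_t$ is the iterate $x_{t+1}$. Summation by parts therefore replaces $v_t$ by $x_{t+1}$, at the cost of a martingale. The result resembles the basic inequality of an M-estimator, and it can be localized in the same way.

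Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:main} states the results, including fast rates on polytopes when the minimizer is not unique. Section~\ref{sec:obl} treats the oblivious case. It also shows that the step size $1/t$ used in \cite{zhang} loses a logarithmic factor. Proofs are in the appendices.

\section{Related Work}

One-sample FW with momentum was analyzed in \cite{mokhtari}, with rate $O(T^{-1/3})$. \sfw{} improves on it by combining the STORM estimator \cite{storm} with the Hessian estimator of \cite{scgpp}. Faster projection-free rates for strongly convex objectives were obtained in \cite{lanzhou,pmvr}. Both works proceed in stages, solve quadratic subproblems by inner FW loops, and use the strong convexity constant. In high dimension, $\Omega(1/\epsilon)$ linear minimizations are necessary even for strongly convex objectives without noise \cite{jaggi,lan}.

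When projections are available, optimal rates under uniform convexity and growth conditions are known, and restarts adapt to the unknown parameters \cite{jn,rs}. Mirror descent is nearly optimal for very general online problems, but its regularizer depends on the problem \cite{sst}. Local minimax lower bounds for stochastic optimization were developed in \cite{zcdl,dr}, and we take from that line of work the use of tilts as hard alternatives. Variance-reduced methods with instance-dependent guarantees for smooth, strongly convex problems appear in \cite{root,khamaru,jp}. Their leading terms involve only the noise at the optimum, and in that respect they are sharper than ours. Our results need no strong convexity, norm, projection or tuning. We know of no earlier algorithm, with or without projections, that is proved optimal simultaneously for all $(F,\K,\Sigma)$.

Several ingredients are borrowed. The martingale form of the gradient error is used in \cite{root,xie,dl}. The weighted telescoping that starts our proof is familiar from \cite{aw,anytime}. The quantity in our oracle inequality is an offset complexity in the sense of \cite{chatterjee,lrs}. The passage from sub-Gaussian to Gaussian noise uses van Handel's form \cite{vh} of Talagrand's comparison theorem.

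\section{One Sample SFW Algorithm}\label{sec:alg}

\subsection{Stochastic gradient approximation}

Let $\F_t$ contain all randomness up to the end of round $t$. We write the gradient estimate of \sfw{} as
\[
d_t=(1-\rho_t)d_{t-1}+\rho_tg_t,\qquad \rho_1=1,
\]
where $g_t$ is an integrable vector computed from one fresh sample. We require $\E g_1=\nabla F(x_1)$ and
\begin{equation}\label{eq:unbiased}
\rho_t\,\E[g_t\mid\F_{t-1}]=\nabla F(x_t)-(1-\rho_t)\nabla F(x_{t-1})\qquad(t\ge2).
\end{equation}
The \emph{noise} is $\xi_t=g_t-\E[g_t\mid\F_{t-1}]$. By \eqref{eq:unbiased}, the gradient error $e_t=d_t-\nabla F(x_t)$ satisfies
\begin{equation}\label{eq:error}
e_1=\xi_1,\qquad e_t=(1-\rho_t)e_{t-1}+\rho_t\xi_t .
\end{equation}

\subsection{Variable update}

Algorithm~\ref{alg} takes an ordinary FW step with $d_t$. As in the convex result of \cite{zhang}, the two step sizes are tied by $\rho_t=\eta_{t-1}$. That paper takes $\eta_t=1/t$. Unless stated otherwise, we take $\eta_t=2/(t+1)$.

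\begin{algorithm}[t]
\caption{One-Sample SFW}\label{alg}
\begin{algorithmic}[1]
\Require $x_1\in\K$; $\eta_t=2/(t+1)$; $\rho_1=1$ and $\rho_t=\eta_{t-1}$ for $t\ge2$
\For{$t=1,2,\dots$}
\State Compute $g_t$ from one sample, by \eqref{eq:nonobl} or, in the oblivious setting, by \eqref{eq:obl}
\State $d_t=(1-\rho_t)d_{t-1}+\rho_tg_t$
\State Choose $v_t\in\arg\min_{v\in\K}\ip{d_t}{v}$
\State $x_{t+1}=x_t+\eta_t(v_t-x_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

Both schedules have the form $\eta_t=\alpha_t/A_t$ with $A_t=\alpha_1+\dots+\alpha_t$. Ours has $\alpha_t=t$, and the original has $\alpha_t=1$. Unrolling the updates gives
\begin{equation}\label{eq:avg}
x_{t+1}=\frac1{A_t}\sum_{s=1}^t\alpha_sv_s,\qquad e_{t+1}=\frac1{A_t}\sum_{s=1}^t\alpha_s\xi_{s+1}.
\end{equation}
In both cases $e_t$ is a convex combination of $\xi_1,\dots,\xi_t$ with deterministic weights at most $2/t$. The squares of these weights therefore sum to at most $2/t$.

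\subsection{Gradient variation estimation}

It remains to satisfy \eqref{eq:unbiased} in the non-oblivious setting. As in \cite{zhang,scgpp}, assume that $F$ is twice continuously differentiable and may be differentiated under the integral. Then
\[
\tilde\nabla F=\frac{\nabla_x(\tF p)}{p}\qquad\text{and}\qquad\tilde\nabla^2F=\frac{\nabla_x^2(\tF p)}{p}
\]
are unbiased for $\nabla F(x)$ and $\nabla^2F(x)$ when $z\sim p(\cdot;x)$. Set $g_1=\tilde\nabla F(x_1;z_1)$ with $z_1\sim p(\cdot;x_1)$. For $t\ge2$, draw $a$ uniformly from $[0,1]$, let $x_t(a)=ax_t+(1-a)x_{t-1}$, draw $z_t\sim p(\cdot;x_t(a))$, and set
\begin{equation}\label{eq:nonobl}
g_t=\tilde\nabla F(x_t(a);z_t)+(1-\rho_t+a\rho_t)\,\tilde\nabla^2F(x_t(a);z_t)\,(v_{t-1}-x_{t-1}).
\end{equation}
Given $a$ and $\F_{t-1}$, the mean of $\rho_tg_t$ is the derivative in $a$ of $(1-\rho_t+a\rho_t)\nabla F(x_t(a))$. Integrating over $a$ proves \eqref{eq:unbiased}.

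\begin{remark}
The sampling rule and the Hessian estimator are those of \cite{zhang}. We have moved the gradient term to $x_t(a)$ and adjusted one coefficient to make \eqref{eq:unbiased} exact. We have also included the term $\tF\nabla\log p$ in the gradient, which Algorithm~1 of \cite{zhang} omits. It is needed: if $z\sim\mathrm{Bernoulli}(x)$ and $\tF=z$, then $\nabla\tF$ and $\tilde\nabla^2F$ vanish while $F'=1$.
\end{remark}

\section{Main Results}\label{sec:main}

The first assumption is in force throughout. The other two are alternative conditions on the noise. We write $\|\cdot\|$ for the Euclidean norm and $\|y\|_\Sigma=\|\Sigma^{1/2}y\|$.

\begin{assump}\label{as:F}
The set $\K$ is compact and convex, with diameter $D$. The function $F$ is convex and differentiable on $\K$, and for all $x,v\in\K$ and $\gamma\in[0,1]$,
\[
F(x+\gamma(v-x))\le F(x)+\gamma\ip{\nabla F(x)}{v-x}+\gamma^2C_F/2 .
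\]
\end{assump}

\begin{assump}\label{as:sg}
For all $t$ and $u\in\R^d$, we have $\E[\exp\ip{u}{\xi_t}\mid\F_{t-1}]\le\exp(\|u\|_\Sigma^2/2)$.
\end{assump}

\begin{assump}\label{as:var}
For all $t$, we have $\E[\|\xi_t\|^2\mid\F_{t-1}]\le\sigma^2$, where $\sigma>0$.
\end{assump}

Note that $\xi_t$ includes the noise of the gradient variation. The conditions of \cite{zhang} are
\[
|\tF|\le B,\quad\|\nabla\tF\|\le G,\quad\|\nabla^2\tF\|\le L,\quad\E\|\nabla\log p\|^4\le G^4,\quad\E\|\nabla^2\log p\|^2\le L^2 .
\]
By Minkowski's inequality they give $(\E\|\tilde\nabla^2F\|^2)^{1/2}\le\bar L:=(B+2)G^2+(B+1)L$. Hence they imply Assumption~\ref{as:var} with $\sigma=(1+B)G+\bar LD$, and one may take $C_F=\bar LD^2\le\sigma D$.

Let $h_\theta(x)=F_\theta(x)-\min_\K F_\theta$ and $h=h_0$. Let $X^*$ be the set of minimizers of $F$ on $\K$, and fix $x^*\in X^*$. All our upper bounds come from one pathwise inequality.

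\begin{lemma}\label{lem:path}
Let $u_1,u_2,\ldots\in X^*$ and $Y_t=\sum_{s\le t}\alpha_s(v_s-u_s)$. For either schedule and every $n\ge1$,
\[
A_nh(x_{n+1})\le-\ip{e_n}{Y_n}+\sum_{t=1}^{n-1}\eta_t\ip{\xi_{t+1}-e_t}{Y_t}+\frac{C_F}{2}\sum_{t=1}^n\alpha_t\eta_t .
\]
\end{lemma}

If $u_t=x^*$ for all $t$, then $Y_t=A_t(x_{t+1}-x^*)$, so the points $v_t$ disappear from the bound. To state the consequence, define
\[
\Psi(u)=h_u(x^*)=\max_{x\in\K}\big\{\ip{u}{x^*-x}-h(x)\big\}.
\]
This nonnegative convex function measures how suboptimal $x^*$ becomes when $F$ is tilted by $u$.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
For every $T\ge1$, Algorithm~\ref{alg} satisfies
\[
\E\,h(x_{T+1})\le\max_{t\le T}\frac tT\,\E\Psi(6e_t)+\frac{4C_F}{T}.
\]
With $\eta_t=1/t$, the same holds with $6$ replaced by $4+2\ln T$ and $4C_F$ by $(1+\ln T)C_F$.
\end{theorem}

The crude bound $\Psi(u)\le D\|u\|$ recovers the rate $T^{-1/2}$ for Algorithm~\ref{alg}. The sharp bounds use $W$ and one more modulus,
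\[
\omega_\Sigma(r)=\max_{x,y\in\K}\Big\{\frac r2\|x-y\|_\Sigma-J(x,y)\Big\},\qquad J(x,y)=\frac{F(x)+F(y)}2-F\Big(\frac{x+y}2\Big).
\]
Tilting $F$ changes none of $W$, $\omega_\Sigma$ and $C_F$.

\begin{lemma}\label{lem:mod}
The functions $W$ and $\omega_\Sigma$ are nonnegative and nondecreasing, and the following hold.
\begin{enumerate}
\item[(i)] $W(k\tau)\le\lceil k\rceil W(\tau)$ and $\omega_\Sigma(kr)\le\lceil k\rceil^2\omega_\Sigma(r)$ for all $k,\tau,r\ge0$.
\item[(ii)] $r\|x-x^*\|_\Sigma\le h(x)+2\omega_\Sigma(r)$ for $x\in\K$ and $r\ge0$. Hence $\Psi(\Sigma^{1/2}u)\le2\omega_\Sigma(\|u\|)$.
\item[(iii)] $\omega_\Sigma(\sqrt\tau)\le4W(\tau)$.
\item[(iv)] Let $D_\Sigma=\max_{x,y\in\K}\|x-y\|_\Sigma>0$ and $\beta=\max\{1,C_F/D_\Sigma\}$. Then $C_F/T\le8\beta^2\omega_\Sigma(T^{-1/2})$.
\end{enumerate}
\end{lemma}

\subsection{Sub-Gaussian Noise}

Our lower bounds use the \emph{Gaussian model}
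\[
\tF(x;z)=F(x)+\ip{z}{x},\qquad z\sim\mathcal N(\theta,\Sigma).
\]
Its objective is $F_\theta$. With the oblivious estimator \eqref{eq:obl} its noise is $\xi_t=z_t-\theta$, so Assumption~\ref{as:sg} holds. A \emph{competitor} is any measurable, possibly randomized, map from $(z_1,\dots,z_T)$ to a point $\hat x\in\K$. It may depend on everything except $\theta$.

\begin{theorem}[Expected error]\label{thm:exp}
There is a universal constant $c\ge1$ such that the following hold for all $F,\K,\Sigma$ and $T$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:sg}, Algorithm~\ref{alg} satisfies
\[
\E\,h(x_{T+1})\le\max_{t\le T}\frac tT\,\psi_0(c/t)+\frac{4C_F}T\le(c+1)\,W(1/T)+\frac{4C_F}T .
\]
\item[(b)] In the Gaussian model with prior $\theta\sim\mathcal N(\theta_0,\Sigma/T)$, every competitor has $\E\,h_\theta(\hat x)\ge\psi_{\theta_0}(1/T)/4$. In particular, $\sup_\theta\E_\theta h_\theta(\hat x)\ge W(1/T)/4$.
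\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:mod}, $C_F/T\le32\beta^2W(1/T)$. Thus \sfw{} has the minimax rate in $T$ whenever $D_\Sigma>0$. If $C_F\le D_\Sigma$, meaning that the noise of a single sample is at least as large as the curvature, then \sfw{} is minimax optimal up to a universal factor for every $T$.

The first bound in (a) is local. Suppose that $\psi_0(\tau)/\tau$ is nonincreasing. Then that bound is at most $c\,\psi_0(1/T)+4C_F/T$, and its first term matches (b) for the prior centered at the given instance. This applies on every $\K$ to quadratics with $\nabla F(x^*)=0$, since shrinking $x-x^*$ by a factor $k\ge1$ shows that $\Psi(ku)\le k^2\Psi(u)$.

We give two examples, both obtained with the same step sizes.
\begin{itemize}
\item \emph{Effective dimension.} If $\nabla^2F\succeq H\succeq0$ on $\K$, then $\Psi(u)\le\frac12u^\top(H+\lambda I)^{-1}u+\frac\lambda2D^2$ for every $\lambda>0$, and the same holds for every tilt. Therefore
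\[
W(1/T)\le\inf_{\lambda>0}\Big\{\frac{\operatorname{tr}((H+\lambda I)^{-1}\Sigma)}{2T}+\frac{\lambda D^2}2\Big\}.
\]
This is the tradeoff of optimally tuned ridge regularization, which the algorithm never performs.
\item \emph{Sparsity.} Let $\K$ be an $\ell_1$ ball with a $k$-sparse $x^*$ on its boundary, and let $h(x)\ge\frac\mu2\|x-x^*\|^2$. Then $\|x-x^*\|_1\le2\sqrt k\|x-x^*\|$ on $\K$, so $\Psi(u)\le2k\|u\|_\infty^2/\mu$. The error is $O\big(k\log(2d)\max_j\Sigma_{jj}/(\mu T)+C_F/T\big)$.
\end{itemize}

The algorithm takes no confidence parameter either, yet it is also optimal in probability.

\begin{theorem}[High probability]\label{thm:hp}
Let $0<\delta\le1/80$ and $Q=W(1/T)+\omega_\Sigma\big(\sqrt{\ln(1/\delta)/T}\big)$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:sg}, Algorithm~\ref{alg} satisfies $h(x_{T+1})\le C(Q+C_F/T)$ with probability at least $1-\delta$, where $C$ is universal.
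\item[(b)] In the Gaussian model, every competitor has $\Prob_\theta(h_\theta(\hat x)\ge Q/300)>\delta$ for some $\theta$.
\end{enumerate}
\end{theorem}

\subsection{Bounded Variance}

When only the variance is bounded, the hardest noise is one-dimensional and $\omega$ takes the place of $W$.

\begin{theorem}[Bounded variance]\label{thm:var}
Let $\omega=\omega_{\sigma^2I}$. Under Assumption~\ref{as:var}, Algorithm~\ref{alg} satisfies
\[
\E\,h(x_{T+1})\le180\,\omega(T^{-1/2})+\frac{4C_F}T .
\]
Conversely, there is a Gaussian model satisfying Assumption~\ref{as:var} in which every competitor has $\sup_\theta\E_\theta h_\theta(\hat x)\ge\omega(T^{-1/2})/16$.
\end{theorem}

Under the conditions of \cite{zhang} we have $C_F\le\sigma D$, so the upper bound is at most $212\,\omega(T^{-1/2})$. Always $\omega(T^{-1/2})\le\sigma D/(2\sqrt T)$. If $F$ is $\mu$-strongly convex, then $J(x,y)\ge\mu\|x-y\|^2/8$, and hence $\omega(T^{-1/2})\le\sigma^2/(2\mu T)$. This gives the last row of Table~\ref{tab}.

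\subsection{Error Bounds}

Suppose that $X^*$ contains a segment along which there is noise. Then $\Psi$ grows linearly near zero, and Theorem~\ref{thm:oracle} gives only $T^{-1/2}$. On polytopes we recover the fast rate by applying Lemma~\ref{lem:path} with a moving sequence $u_t\in X^*$ that follows the points $v_t$.

\begin{theorem}[Error bounds]\label{thm:eb}
Suppose that Assumption~\ref{as:var} holds and that $h(x)\ge\mu\operatorname{dist}(x,X^*)^q$ on $\K$, where $\mu>0$ and $q\ge2$. Suppose also that either
\begin{enumerate}
\item[(i)] $X^*$ is a single point, or
\item[(ii)] $\K$ is a polytope and $X^*=\K\cap\mathcal A$ for an affine subspace $\mathcal A$.
\end{enumerate}
Then Algorithm~\ref{alg} satisfies
\[
\E\,h(x_{T+1})\le\max\Big\{\mu^{-\frac1{q-1}}\Big(\frac{52\kappa\sigma}{\sqrt T}\Big)^{\frac q{q-1}},\ \frac{4C_F}T\Big\},
\]
where $\kappa=1$ in case (i), and $\kappa$ depends only on $\K$ and $\mathcal A$ in case (ii).
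\end{theorem}

The exponent is the optimal one for this growth condition \cite{rs}. Case (ii) holds with $q=2$ for $F(x)=f(Mx)+\ip{b}{x}$ with $f$ smooth and strongly convex and $M$ of any rank \cite{bs}. So \sfw{} solves rank-deficient least squares over any polytope at rate $O(1/T)$.

\section{Oblivious Setting}\label{sec:obl}

\subsection{Algorithm}

When $p$ does not depend on $x$, we use Algorithm~2 of \cite{zhang} without change. In our notation, $g_1=\nabla\tF(x_1;z_1)$ and
\begin{equation}\label{eq:obl}
g_t=\nabla\tF(x_{t-1};z_t)+\frac{\nabla\tF(x_t;z_t)-\nabla\tF(x_{t-1};z_t)}{\rho_t}.
\end{equation}
Condition \eqref{eq:unbiased} is immediate.

\subsection{Theoretical results}

All results of Section~\ref{sec:main} apply. Since $x_t-x_{t-1}=\rho_t(v_{t-1}-x_{t-1})$, the noise conditions are easy to verify. If each $\tF(\cdot;z)$ is $L$-smooth with gradients bounded by $G$, then Assumption~\ref{as:var} holds with $\sigma=G+LD$. If each $\tF(\cdot;z)$ is quadratic, then $g_t=\nabla\tF(v_{t-1};z_t)$ for $t\ge2$. In that case Assumptions~\ref{as:sg} and~\ref{as:var} follow from the usual bounds on the gradient noise at points of $\K$.

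Finally, consider the original step size $\eta_t=1/t$. By the second part of Theorem~\ref{thm:oracle} and Lemma~\ref{lem:mod}(i), the bounds in terms of $W$ and $\omega$ in Theorems~\ref{thm:exp} and~\ref{thm:var} remain valid up to a factor $O(\log^2T)$. At least one logarithm is really lost.

\begin{proposition}\label{prop:log}
Let $\K$ be the unit disc and $\tF(x;z)=\frac12\|x\|^2-2x^{(1)}+zx^{(2)}$, with $z$ uniform on $\{-1,1\}$. With $\eta_t=2/(t+1)$ we have $\E\,h(x_{T+1})=O(1/T)$. With $\eta_t=1/t$ we have $\E\,h(x_{T+1})\ge\ln T/(72T)$.
\end{proposition}

\section{Conclusion}

We showed that \sfw{}, with one fixed step size sequence, matches the minimax risk over the tilts of every smooth convex objective, on every compact convex set and for every sub-Gaussian noise bound. It loses a universal factor and the deterministic term $O(C_F/T)$. The constants are not optimized. Our noise bounds are uniform over the run and include the gradient variation, so the results do not assert efficiency with respect to the noise at the optimum. We do not know whether Theorem~\ref{thm:eb}(ii) extends beyond polytopes.

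\appendix

\section{Proof of Lemma~\ref{lem:path}}

The choice of $v_t$ gives $\ip{d_t}{v_t-u_t}\le0$, and convexity gives $\ip{\nabla F(x_t)}{u_t-x_t}\le-h(x_t)$. Together they give
\[
\ip{\nabla F(x_t)}{v_t-x_t}\le-h(x_t)-\ip{e_t}{v_t-u_t}.
\]
Insert this in Assumption~\ref{as:F} with $\gamma=\eta_t$ and multiply by $A_t$. With $A_0=0$ and $Y_0=0$, we get
\[
A_th(x_{t+1})\le A_{t-1}h(x_t)-\ip{e_t}{Y_t-Y_{t-1}}+\frac{C_F}2\alpha_t\eta_t .
\]
Sum over $t\le n$. Summation by parts gives
\[
-\sum_{t=1}^n\ip{e_t}{Y_t-Y_{t-1}}=-\ip{e_n}{Y_n}+\sum_{t=1}^{n-1}\ip{e_{t+1}-e_t}{Y_t}.
\]
Finally, $e_{t+1}-e_t=\eta_t(\xi_{t+1}-e_t)$ by \eqref{eq:error} and $\rho_{t+1}=\eta_t$. \qed

\section{Proof of Theorem~\ref{thm:oracle}}

Put $q_t=\ip{e_t}{x^*-x_{t+1}}$ and $M_n=\sum_{t<n}\alpha_t\ip{\xi_{t+1}}{x_{t+1}-x^*}$. With $u_t=x^*$, Lemma~\ref{lem:path} and \eqref{eq:avg} give
\begin{equation}\label{eq:basic}
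A_nh(x_{n+1})\le A_nq_n+\sum_{t<n}\alpha_tq_t+M_n+\frac{C_F}2\sum_{t\le n}\alpha_t\eta_t .
\end{equation}
Since $x_{t+1}$ is $\F_t$-measurable, $\E M_n=0$. By the definition of $\Psi$, for every $\lambda>0$,
\begin{equation}\label{eq:fenchel}
\lambda q_t\le h(x_{t+1})+\Psi(\lambda e_t).
\end{equation}
Let $\mathsf H=\max_{t\le T}t\,\E h(x_{t+1})$ and $\mathsf P=\max_{t\le T}t\,\E\Psi(\lambda e_t)$. Both are finite, and $\E q_t\le(\mathsf H+\mathsf P)/(\lambda t)$ for $t\le T$.

If $\alpha_t=t$, then $\alpha_t\eta_t\le2$. Take expectations in \eqref{eq:basic}, multiply by $n/A_n=2/(n+1)$, and maximize over $n\le T$. This gives
\[
\mathsf H\le\frac3\lambda(\mathsf H+\mathsf P)+2C_F .
\]
With $\lambda=6$ we obtain $\mathsf H\le\mathsf P+4C_F$.

If $\alpha_t=1$, then $A_n=n$, and \eqref{eq:basic} gives
\[
\mathsf H\le\frac{2+\ln T}\lambda(\mathsf H+\mathsf P)+\frac{C_F}2(1+\ln T).
\]
With $\lambda=4+2\ln T$ we obtain $\mathsf H\le\mathsf P+(1+\ln T)C_F$. \qed

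\section{Proof of Lemma~\ref{lem:mod}}

Let $\Phi(\theta)=-\min_\K F_\theta$, which is convex and Lipschitz. Then $h_\theta(x)=F_\theta(x)+\Phi(\theta)$ and $\psi_\theta(r^2)=\E\Phi(\theta+r\Sigma^{1/2}N)-\Phi(\theta)$. The last expression is convex and even in $r$, and it vanishes at zero. So $\psi_\theta$ and $W$ are nonnegative and nondecreasing, and
\begin{equation}\label{eq:star}
\psi_\theta(\gamma^2\tau)\le\gamma\,\psi_\theta(\tau)\qquad(0\le\gamma\le1).
\end{equation}
Adding independent Gaussian vectors shows that
\begin{equation}\label{eq:semi}
\psi_\theta(\tau+\tau')=\psi_\theta(\tau)+\E\,\psi_{\theta+\sqrt\tau\Sigma^{1/2}N}(\tau').
\end{equation}

Next we give a dual formula for $\omega_\Sigma$, in the manner of Lindenstrauss \cite{lind}. Define the even convex function
\[
\Delta_\theta(u)=\tfrac12\big[\Phi(\theta+\Sigma^{1/2}u)+\Phi(\theta-\Sigma^{1/2}u)\big]-\Phi(\theta).
\]
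Writing the first two values of $\Phi$ as maxima over $y$ and $x$ gives
\[
\Delta_\theta(u)=\max_{x,y\in\K}\Big\{\tfrac12\ip{\Sigma^{1/2}u}{x-y}-J(x,y)-h_\theta\big(\tfrac{x+y}2\big)\Big\}.
\]
The quantity $h_\theta(\frac{x+y}2)$ is nonnegative, and it vanishes for $\theta=-\nabla F(\frac{x+y}2)$. Hence
\begin{equation}\label{eq:dual}
\omega_\Sigma(r)=\max_{\theta\in\R^d,\ \|u\|\le r}\Delta_\theta(u),
\end{equation}
and the maximum is attained. In particular, $\omega_\Sigma$ is nonnegative and nondecreasing.

(i) By \eqref{eq:semi}, $W$ is subadditive. For a positive integer $k$,
\[
\Delta_\theta(ku)=\sum_{|j|<k}(k-|j|)\,\Delta_{\theta+j\Sigma^{1/2}u}(u),
\]
and the coefficients sum to $k^2$. Both claims follow by monotonicity and $W(0)=\omega_\Sigma(0)=0$.

(ii) Since $x^*$ is a minimizer, $h(x)\ge2J(x,x^*)\ge r\|x-x^*\|_\Sigma-2\omega_\Sigma(r)$. For the second claim, take $r=\|u\|$ and use the Cauchy--Schwarz inequality.

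(iii) For a unit vector $u$, condition on the sign of $\ip uN$. Jensen's inequality gives $\psi_\theta(\tau)\ge\Delta_\theta(\sqrt{2\tau/\pi}\,u)$. A convex function attains its maximum over a ball on the sphere. So $W(\tau)\ge\omega_\Sigma(\sqrt{2\tau/\pi})\ge\omega_\Sigma(\sqrt\tau)/4$, by (i).

(iv) Take $x,y\in\K$ with $\|x-y\|_\Sigma=D_\Sigma$, and shrink them toward their midpoint by a factor $\gamma\in[0,1]$. By Assumption~\ref{as:F}, the new pair has $J\le\gamma^2C_F/2$. With $\gamma=1/(2\beta\sqrt T)$ and $C_F\le\beta D_\Sigma$, we get
\[
\omega_\Sigma(T^{-1/2})\ge\frac{D_\Sigma}{4\beta T}-\frac{C_F}{8\beta^2T}\ge\frac{C_F}{8\beta^2T}.
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:exp}}

We use \cite[Theorem~1.1]{vh}: there is a universal $c_0\ge1$ such that, if $X$ is centered and $\Prob(|\ip uX|>r)\le2e^{-r^2/2}$ for all unit vectors $u$ and all $r\ge0$, then $\E f(X)\le\E f(c_0N)$ for every convex $f$.

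If $\E\exp\ip uX\le\exp(\|u\|_\Sigma^2/2)$ for all $u$, then $X$ is centered and lies in the range of $\Sigma$. Whitening on that range and applying Chernoff's bound, we obtain
\begin{equation}\label{eq:vh}
\E f(X)\le\E f(c_0\Sigma^{1/2}N)\qquad\text{for every convex }f.
\end{equation}
By \eqref{eq:avg} and Assumption~\ref{as:sg}, this applies to $X=\sqrt{t/2}\,e_t$.

(a) We have $\Psi(u)=\Phi(u)-\Phi(0)+\ip u{x^*}$, so $\E\Psi(\sqrt\tau\,\Sigma^{1/2}N)=\psi_0(\tau)$. By \eqref{eq:vh}, $\E\Psi(6e_t)\le\psi_0(c/t)$ with $c=72c_0^2$. Theorem~\ref{thm:oracle} gives the first inequality. The second follows from Lemma~\ref{lem:mod}(i), since
\[
\frac tT\,\psi_0(c/t)\le\frac tT\Big\lceil\frac{cT}t\Big\rceil W(1/T)\le(c+1)\,W(1/T).
\]

(b) Let $s^2=1/(2T)$ and $m=(\theta_0+\bar z)/2$, where $\bar z$ is the sample mean. Given the samples and the competitor's randomness, $\theta$ has law $\mathcal N(m,s^2\Sigma)$. Marginally, $m\sim\mathcal N(\theta_0,s^2\Sigma)$. The posterior mean of $F_\theta(\hat x)$ is $F_m(\hat x)\ge-\Phi(m)$. Therefore, by \eqref{eq:star},
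\[
\E\,h_\theta(\hat x)\ge\E\Phi(\theta)-\E\Phi(m)=\psi_{\theta_0}(2s^2)-\psi_{\theta_0}(s^2)\ge(1-2^{-1/2})\,\psi_{\theta_0}(1/T).
\]
The constant exceeds $1/4$. Taking the supremum over $\theta_0$ gives the last claim. \qed

\section{Proof of Theorem~\ref{thm:hp}}

Write $\omega=\omega_\Sigma$, and let $N_1$ be a standard normal variable. We use three classical facts \cite{blm,tsybakov}.
\begin{itemize}
\item \emph{Hypercontractivity:} $\|a+bN_1\|_{L^p}^2\le a^2+pb^2$ for $p\ge2$.
\item \emph{Gaussian isoperimetry:} if $\Prob(N\in S)\ge1/2$, then $\Prob(\operatorname{dist}(N,S)>r)\le\Prob(N_1>r)$ for $r\ge0$.
\item \emph{Bretagnolle--Huber:} $P(E)+P'(E^c)\ge\frac12\exp(-\mathrm{KL}(P,P'))$ for every event $E$.
\end{itemize}
Both parts of the theorem rely on the following lemma.

\begin{lemma}\label{lem:split}
Let $f:\R^d\to[0,\infty)$ be convex. Suppose that $\Prob(f(N)\le\epsilon)\ge1/2$ and that $f(u)\le2\omega(s\|u\|)$ for all $u$. Then $\|f(N/2)\|_{L^p}\le\epsilon/2+6\,\omega(s\sqrt p)$ for every $p\ge1$.
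\end{lemma}

\begin{proof}
Write $N=N'+N''$, where $N'$ is the projection of $N$ onto $\{f\le\epsilon\}$. By convexity and Lemma~\ref{lem:mod}(i),
\[
f(N/2)\le\frac\epsilon2+\omega(s\|N''\|)\le\frac\epsilon2+\Big(1+\frac{\|N''\|}{\sqrt p}\Big)^2\omega(s\sqrt p).
\]
By isoperimetry, the $L^{2p}$ norm of $\|N''\|$ is at most $\|N_1\|_{L^{2p}}\le\sqrt{2p}$. Finally, $(1+\sqrt2)^2\le6$.
\end{proof}

\paragraph{Upper bound.}
Let $p=\ln(1/\delta)\ge2$ and $\mathsf H=\max_{t\le T}t\|h(x_{t+1})\|_{L^p}$. Below, $C_1$ is a sufficiently large universal constant, and we put $V=(\mathsf H+C_1TQ)/10$.

Fix $t\le T$, and let $s=20c_0\sqrt{2/t}$ and $f(u)=\Psi(s\Sigma^{1/2}u)$. By Markov's inequality and Lemma~\ref{lem:mod}(ii), Lemma~\ref{lem:split} applies with $\epsilon=2W(s^2)$. Since $\Psi^p$ is convex, \eqref{eq:vh} and Lemma~\ref{lem:mod}(i) give
\[
\|\Psi(10e_t)\|_{L^p}\le\|f(N/2)\|_{L^p}\le W(s^2)+6\,\omega(s\sqrt p)\le C_1TQ/t .
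\]
Thus \eqref{eq:fenchel} with $\lambda=10$ yields $\|\max\{q_t,0\}\|_{L^p}\le V/t$.

We next bound the martingale in \eqref{eq:basic}. Put $r_t=\|x_{t+1}-x^*\|_\Sigma$. Lemma~\ref{lem:mod}(ii) with $r=10c_0\sqrt{p/t}$, followed by Lemma~\ref{lem:mod}(i), gives
\[
c_0\sqrt{pt}\,\|r_t\|_{L^p}\le\frac t{10}\Big(\|h(x_{t+1})\|_{L^p}+2\,\omega\big(10c_0\sqrt{p/t}\big)\Big)\le V .
\]
Apply \eqref{eq:vh} to $\xi_{t+1}$ conditionally on $\F_t$, and then apply hypercontractivity. This gives
\[
\E\big[|M_{t+1}|^p\mid\F_t\big]\le\big(M_t^2+p\,c_0^2t^2r_t^2\big)^{p/2}.
\]
By the triangle inequality in $L^{p/2}$, $\|M_{t+1}\|_{L^p}^2\le\|M_t\|_{L^p}^2+tV^2$. Hence $\|M_n\|_{L^p}\le nV$.

The left side of \eqref{eq:basic} is nonnegative, so for $n\le T$,
\[
A_n\|h(x_{n+1})\|_{L^p}\le A_nV/n+2nV+nC_F .
\]
Multiplying by $2/(n+1)$ gives $\mathsf H\le5V+2C_F$, that is, $\mathsf H\le C_1TQ+4C_F$. By Markov's inequality, $\Prob(h(x_{T+1})>e\,\mathsf H/T)\le e^{-p}=\delta$.

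\paragraph{Lower bound.}
Suppose that $\epsilon>0$ and that $\Prob_\theta(h_\theta(\hat x)\ge\epsilon)\le\delta$ for all $\theta$. It suffices to prove $Q\le284\epsilon$, since the case $Q=0$ is trivial. For every $x\in\K$,
\begin{equation}\label{eq:two}
\tfrac12\big[h_{\theta+\Sigma^{1/2}u}(x)+h_{\theta-\Sigma^{1/2}u}(x)\big]=\Delta_\theta(u)+h_\theta(x)\ge\Delta_\theta(u).
\end{equation}

First let $r=\frac12\sqrt{p/T}$, and let $(\theta,u)$ attain \eqref{eq:dual}. The laws of the $T$ samples under the tilts $\theta\pm\Sigma^{1/2}u$ have divergence at most $2Tr^2=p/2$. If $\epsilon\le\omega(r)$, then by \eqref{eq:two} every output has error at least $\epsilon$ for one of these two tilts. The Bretagnolle--Huber inequality would then give $2\delta\ge\frac12\sqrt\delta$, which is false. Hence $\omega(r)<\epsilon$. With $s^2=1/(2T)\le r^2$, it follows that
\[
\omega(s)\le\epsilon\qquad\text{and}\qquad\omega\big(\sqrt{p/T}\big)\le4\epsilon .
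\]

Now use the prior and the posterior mean $m$ from the proof of Theorem~\ref{thm:exp}(b). Let $E$ be the event that the posterior probability of $h_\theta(\hat x)\ge\epsilon$ is at most $1/4$. By Markov's inequality, $\Prob(E^c)\le4\delta$.

Fix an outcome in $E$ and let $f(u)=\Delta_m(su)$. With probability at least $1/2$ over $N$, the point $\hat x$ has error below $\epsilon$ for both tilts $m\pm s\Sigma^{1/2}N$. Then $f(N)\le\epsilon$ by \eqref{eq:two}. Also $f(u)\le\omega(s\|u\|)$ by \eqref{eq:dual}. So Lemma~\ref{lem:split} with exponent $1$ gives
\[
\psi_m(s^2/4)=\E_Nf(N/2)\le\epsilon/2+6\,\omega(s)\le7\epsilon\qquad\text{on }E.
\]
Outside $E$ we use $\psi_m(s^2/4)\le W(5s^2/4)$. By \eqref{eq:semi} and \eqref{eq:star},
\[
7\epsilon+4\delta\,W(5s^2/4)\ge\E\,\psi_m(s^2/4)=\psi_{\theta_0}(5s^2/4)-\psi_{\theta_0}(s^2)\ge\tfrac1{10}\,\psi_{\theta_0}(5s^2/4),
\]
because $1-2/\sqrt5\ge1/10$. Take the supremum over $\theta_0$ and use $4\delta\le1/20$. This gives $W(5/(8T))\le140\epsilon$, so $W(1/T)\le280\epsilon$ and $Q\le284\epsilon$. \qed

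\section{Proof of Theorem~\ref{thm:var}}

By \eqref{eq:avg}, $\E\|e_t\|^2\le2\sigma^2/t$. Parts (ii) and (i) of Lemma~\ref{lem:mod} give
\[
\Psi(6e_t)\le2\,\omega(6\|e_t\|/\sigma)\le2\big(1+6\sqrt T\|e_t\|/\sigma\big)^2\omega(T^{-1/2}).
\]
For $t\le T$, it follows that
\[
\E\Psi(6e_t)\le2(1+6\sqrt2)^2\,\frac Tt\,\omega(T^{-1/2})\le180\,\frac Tt\,\omega(T^{-1/2}).
\]
The upper bound now follows from Theorem~\ref{thm:oracle}.

For the lower bound, let $(x,y)$ attain $\omega(T^{-1/2})$. Let $u$ be a unit vector with $\ip u{x-y}=\|x-y\|$, and take $\Sigma=\sigma^2uu^\top$. Then $\operatorname{tr}\Sigma=\sigma^2$ and $\omega_\Sigma(T^{-1/2})\ge\omega(T^{-1/2})$. Apply Theorem~\ref{thm:exp}(b) and Lemma~\ref{lem:mod}(iii). \qed

\section{Proof of Theorem~\ref{thm:eb}}

We first construct the sequence $u_t$. It must be adapted, so that the terms $\ip{\xi_{t+1}}{Y_t}$ remain martingale differences. The construction removes balanced combinations of vertices as they appear, as in vector balancing arguments \cite{bg}.

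\begin{lemma}\label{lem:shadow}
In cases (i) and (ii) there are $\F_t$-measurable points $u_t\in X^*$ such that
\[
\|Y_t\|\le\kappa\max_{s\le t}A_s\operatorname{dist}(x_{s+1},X^*)\qquad\text{for all }t.
\]
\end{lemma}

\begin{proof}
In case (i), take $u_t=x^*$. In case (ii), let $w_1,\dots,w_k$ be the vertices of $\K$. Let $P$ be the orthogonal projection onto $(\mathcal A-x^*)^\perp$, and put $b_i=P(w_i-x^*)$. If all $b_i$ vanish, then $X^*=\K$ and we take $u_t=v_t$. Otherwise, let $\nu$ be the smallest positive value of $\operatorname{dist}(0,\operatorname{conv}\{b_i:i\in I\})$ over nonempty index sets $I$, and put $\kappa=D/\nu$.

Write $v_t=\sum_i\pi_{t,i}w_i$ with a probability vector $\pi_t$. Starting from $R_0=0$, let $c_t$ maximize $\|c\|_1$ over $c\in\R^k$ subject to
\[
0\le c\le R_{t-1}+\alpha_t\pi_t,\qquad\sum_ic_ib_i=0,\qquad\|c\|_1\le\alpha_t,
\]
and set $R_t=R_{t-1}+\alpha_t\pi_t-c_t\ge0$. We choose $\pi_t$ and $c_t$ lexicographically, so that they are measurable. Define
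\[
u_t=x^*+\alpha_t^{-1}\sum_ic_{t,i}(w_i-x^*).
\]
The constraints imply $u_t\in\K\cap\mathcal A=X^*$. Moreover, $Y_t=\sum_iR_{t,i}(w_i-x^*)$. Hence
\[
\|Y_t\|\le D\|R_t\|_1\qquad\text{and}\qquad\sum_iR_{t,i}b_i=PY_t=A_tP(x_{t+1}-x^*).
\]

If $\|c_t\|_1=\alpha_t$, then $\|R_t\|_1=\|R_{t-1}\|_1$. If $\|c_t\|_1<\alpha_t$, then no convex combination of $\{b_i:R_{t,i}>0\}$ vanishes, since otherwise a small multiple of it could be added to $c_t$. In that case
\[
\nu\|R_t\|_1\le A_t\|P(x_{t+1}-x^*)\|\le A_t\operatorname{dist}(x_{t+1},X^*).
\]
The claim follows by induction on $t$.
\end{proof}

Define
\[
Z=\max_{n\le T}A_nh(x_{n+1}),\qquad\Lambda=\kappa\sqrt{A_T}\Big(\frac Z{\mu A_T}\Big)^{1/q}.
\]
For $s\le t\le T$, the error bound and $q\ge2$ give
\[
\kappa A_s\operatorname{dist}(x_{s+1},X^*)\le\kappa A_s^{1-1/q}(Z/\mu)^{1/q}\le\sqrt{A_t}\,\Lambda\le t\Lambda .
\]
So $\|Y_t\|\le t\Lambda$ and $\eta_t\|Y_t\|\le2\Lambda$. With the martingale $M_n=\sum_{t<n}\eta_t\ip{\xi_{t+1}}{Y_t}$, Lemma~\ref{lem:path} gives
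\begin{equation}\label{eq:Z}
Z\le\Lambda\max_{n\le T}n\|e_n\|+2\Lambda\sum_{t<T}\|e_t\|+\max_{n\le T}|M_n|+TC_F .
\end{equation}

We bound the three random terms in turn. Let $S_k=\xi_1+\dots+\xi_k$. By \eqref{eq:avg}, $ne_n=\frac2{n-1}\sum_{k=1}^{n-1}(S_n-S_k)$ for $n\ge2$, and $e_1=S_1$. Thus $\max_{n\le T}n\|e_n\|\le4\max_{k\le T}\|S_k\|$, which has $L^2$ norm at most $8\sigma\sqrt T$ by Doob's inequality. Since $\E\|e_t\|^2\le2\sigma^2/t$, the sum $2\sum_{t<T}\|e_t\|$ has $L^2$ norm at most $6\sigma\sqrt T$. By Doob's inequality again,
\[
\E\max_{n\le T}|M_n|\le2\sigma\Big(\sum_{t<T}\E\,\eta_t^2\|Y_t\|^2\Big)^{1/2}\le4\sigma\sqrt T\,\|\Lambda\|_{L^2}.
\]
Applying the Cauchy--Schwarz inequality in \eqref{eq:Z}, we obtain $\E Z\le18\sigma\sqrt T\,\|\Lambda\|_{L^2}+TC_F$.

Put $\zeta=\E Z/A_T$, so that $\E\,h(x_{T+1})\le\zeta$. Since $2/q\le1$, Jensen's inequality gives $\|\Lambda\|_{L^2}\le\kappa\sqrt{A_T}(\zeta/\mu)^{1/q}$. Using $A_T\ge T^2/2$, we conclude that
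\[
\zeta\le\frac{26\kappa\sigma}{\sqrt T}\Big(\frac\zeta\mu\Big)^{1/q}+\frac{2C_F}T .
\]
One of the two terms on the right is at least $\zeta/2$. Solving for $\zeta$ in each case proves the theorem. \qed

\section{Proof of Proposition~\ref{prop:log}}

The first claim follows from Theorem~\ref{thm:var}. For the second, note that $x^*=(1,0)$ and $\nabla F(x^*)=(-1,0)$, so $h(x)\ge1-x^{(1)}$. We have $d_t=x_t-(2,0)+(0,\varepsilon_t)$ with $|\varepsilon_t|\le1$. By \eqref{eq:avg}, $\E\varepsilon_t^2=1/(t-1)$ for $t\ge2$. Also $1\le\|d_t\|\le4$ and $v_t=-d_t/\|d_t\|$.

Let $s_t=v_t^{(2)}$. Since $v_t$ is a unit vector, $1-v_t^{(1)}\ge s_t^2/2$. Therefore
\[
h(x_{T+1})\ge\frac1{2T}\sum_{t=1}^Ts_t^2 .
\]
For $t\ge2$ we have $|\varepsilon_t|\le4|s_t|+|x_t^{(2)}|$, and $x_t^{(2)}$ is the mean of $s_1,\dots,s_{t-1}$. Hardy's inequality gives $\sum_{t=2}^T(x_t^{(2)})^2\le4\sum_{t=1}^Ts_t^2$. By the triangle inequality in $\ell_2$,
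\[
\sum_{t=2}^T\varepsilon_t^2\le36\sum_{t=1}^Ts_t^2 .
\]
The left side has expectation at least $\ln T$, which proves the claim. \qed

\begin{thebibliography}{99}\small

\bibitem{aw} J.~Abernethy and J.-K.~Wang. On Frank-Wolfe and equilibrium computation. \emph{NeurIPS}, 2017.

\bibitem{bg} I.~B\'ar\'any and V.~S.~Grinberg. On some combinatorial questions in finite-dimensional spaces. \emph{Linear Algebra and its Applications}, 41, 1981.

\bibitem{bs} A.~Beck and S.~Shtern. Linearly convergent away-step conditional gradient for non-strongly convex functions. \emph{Mathematical Programming}, 164, 2017.

\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{chatterjee} S.~Chatterjee. A new perspective on least squares under convex constraint. \emph{Annals of Statistics}, 42, 2014.

\bibitem{anytime} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. \emph{ICML}, 2019.

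\bibitem{storm} A.~Cutkosky and F.~Orabona. Momentum-based variance reduction in non-convex SGD. \emph{NeurIPS}, 2019.

\bibitem{dl} T.~Dahan and K.~Y.~Levy. Do stochastic, feel noiseless: Stable stochastic optimization via a double momentum mechanism. \emph{ICLR}, 2025.

\bibitem{dr} J.~Duchi and F.~Ruan. Asymptotic optimality in stochastic optimization. \emph{Annals of Statistics}, 49, 2021.

\bibitem{fw} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3, 1956.

\bibitem{vh} R.~van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

\bibitem{scgpp} H.~Hassani, A.~Karbasi, A.~Mokhtari and Z.~Shen. Stochastic conditional gradient++. arXiv:1902.06992, 2019.

\bibitem{jaggi} M.~Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. \emph{ICML}, 2013.

\bibitem{jp} L.~Jiang and A.~Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.

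\bibitem{pmvr} W.~Jiang, S.~Yang, W.~Yang, Y.~Wang, Y.~Wan, Z.~Li and L.~Zhang. Projection-free multi-level algorithms for stochastic constrained compositional optimization. arXiv:2609.15679, 2026.

\bibitem{jn} A.~Juditsky and Y.~Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. \emph{Stochastic Systems}, 4, 2014.

\bibitem{khamaru} K.~Khamaru. Stochastic optimization with constraints: A non-asymptotic instance-dependent analysis. arXiv:2404.00042, 2024.

\bibitem{lan} G.~Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

\bibitem{lanzhou} G.~Lan and Y.~Zhou. Conditional gradient sliding for convex optimization. \emph{SIAM Journal on Optimization}, 26, 2016.

\bibitem{root} C.~J.~Li, W.~Mou, M.~Wainwright and M.~Jordan. ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. \emph{COLT}, 2022.

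\bibitem{lrs} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. \emph{COLT}, 2015.

\bibitem{lind} J.~Lindenstrauss. On the modulus of smoothness and divergent series in Banach spaces. \emph{Michigan Mathematical Journal}, 10, 1963.

\bibitem{mokhtari} A.~Mokhtari, H.~Hassani and A.~Karbasi. Stochastic conditional gradient methods: From convex minimization to submodular maximization. \emph{JMLR}, 21, 2020.

\bibitem{rs} A.~Ramdas and A.~Singh. Optimal rates for stochastic convex optimization under Tsybakov noise condition. \emph{ICML}, 2013.

\bibitem{sst} N.~Srebro, K.~Sridharan and A.~Tewari. On the universality of online mirror descent. \emph{NeurIPS}, 2011.

\bibitem{tsybakov} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{xie} J.~Xie, Z.~Shen, C.~Zhang, B.~Wang and H.~Qian. Efficient projection-free online methods with stochastic recursive gradient. \emph{AAAI}, 2020.

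\bibitem{zhang} M.~Zhang, Z.~Shen, A.~Mokhtari, H.~Hassani and A.~Karbasi. One sample stochastic Frank-Wolfe. arXiv:1910.04322, 2019.

\bibitem{zcdl} Y.~Zhu, S.~Chatterjee, J.~Duchi and J.~Lafferty. Local minimax complexity of stochastic convex optimization. arXiv:1605.07596, 2016.

\end{thebibliography}
\end{document}
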